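# A Short Proof of the Non-Convex Convergence Rate of SVRG

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the theorem of Allen-Zhu and Hazan, also due to Reddi et al., that SVRG finds an $\varepsilon$-stationary point of an average of $n$ smooth non-convex functions in $O(n^{2/3}/\varepsilon)$ single-sample iterations.

We derive it from one inequality: over an epoch, the total variance of the gradient estimator is at most $n^{2/3}$ times the total expected squared norm of the true gradients. The proof needs no potential function, recurrence, subepochs, or tuned parameter other than the step length. It gives explicit constants and treats all epoch lengths up to $n$ at once.

## 1 Introduction

Many learning tasks ask us to minimize a finite sum

$$\min_{x\in\mathbb R^d}\Big\{f(x)\stackrel{\rm def}{=}\frac1n\sum_{i=1}^n f_i(x)\Big\}, \tag{1.1}$$

in which every $\nabla f_i$ is $L$-Lipschitz and nothing is assumed convex. The usual goal is an $\varepsilon$-stationary point, meaning that $\|\nabla f(x)\|^2\le\varepsilon$. Let $x^\phi$ be the starting point, and suppose that $\Delta\stackrel{\rm def}{=}f(x^\phi)-\inf f$ is finite and positive. Three basic guarantees are known.

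- Gradient descent (GD) takes $O(L\Delta/\varepsilon)$ iterations, each using $n$ component gradients.
- Stochastic gradient descent (SGD) takes $O(L\Delta/\varepsilon+L\Delta\sigma^2/\varepsilon^2)$ single-sample iterations if its variance is at most $\sigma^2$ [3].
- The SVRG method of Johnson and Zhang [5] takes $O(n^{2/3}L\Delta/\varepsilon)$ single-sample iterations, with no assumption on the variance [1, 11].

The first two follow in a few lines from smoothness. This note gives a proof of the same kind for the third.

### 1.1 Our Result

We show that $S$ epochs of SVRG, with epoch length $n$ and step length $\eta=\frac{1}{2n^{2/3}L}$, produce a point $x$ with

$$\mathbb E\|\nabla f(x)\|^2\le\frac{4L\Delta}{Sn^{1/3}} .$$

Theorem 5.1 also allows shorter epochs. It therefore covers the randomly stopped method for which Allen-Zhu and Hazan state their formal result [1, Theorem A.9], with their own parameters (Corollary 5.2).

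**Our Technique.** As in [1, 11], the variance at an iterate is at most $L^2$ times its squared distance to the snapshot, the first point of the epoch. The difficulty lies in controlling that distance.

Allen-Zhu and Hazan relate it to the objective decrease, using mirror descent on weighted subepochs. The simplest earlier proof we know for single-sample SVRG with fixed epochs is that of Reddi et al. [11]. It follows the potential $f(x_k)+c_k\|x_k-x_0\|^2$, introduces a parameter $\beta$ through Young's inequality, and defines the weights backwards by

$$c_k=c_{k+1}(1+\eta\beta+2\eta^2L^2)+\eta^2L^3 .$$

One must then solve this recurrence, tune $\beta$ to limit its growth, and verify that $\eta-c_{k+1}\eta/\beta-\eta^2L-2c_{k+1}\eta^2=\Omega(\eta)$ for all $k$.

We remove all of these steps by working with two numbers per epoch: the total variance $V$ and the total expected squared gradient norm $G$. The displacement from the snapshot is a sum of true gradients plus a sum of mutually orthogonal errors. This gives

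$$V\le 2\eta^2L^2n\,(nG+V),$$

and hence $V\le n^{2/3}G$. The ordinary descent inequality for SGD finishes the proof.

### 1.2 Extensions

The same argument recovers two known generalizations [4, 10, 11]. They are proved in Appendix A, which the main theorem does not use.

**Mini-Batch.** With $b\le n$ samples per iteration, $O\big(n+(b+n^{2/3})L\Delta/\varepsilon\big)$ component gradients suffice.

**Other Smoothness Assumptions.** If $f_i$ is $L_i$-smooth, importance sampling replaces $L$ by the average of the $L_i$.

### 1.3 Other Related Works

Several later analyses change the algorithm. Lei et al. [6] use geometrically distributed epoch lengths. Qian, Qu and Richtárik [10] study a loopless variant that refreshes the snapshot by a coin toss. There the weight $c_k$ becomes constant, but the potential and the parameter $\beta$ remain. Li and Li [8] avoid a potential, but they reach the $n^{2/3}$ rate with mini-batches of size $n^{2/3}$. With single samples, their bound for (1.1) is that of GD. SPIDER [2] and PAGE [7] improve $n^{2/3}$ to $\sqrt n$ with a different, recursive estimator, so their analyses do not give the theorem for SVRG.

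Our tools are standard. Splitting a displacement into gradients and orthogonal noise, and absorbing a term that reappears on the right, are familiar from asynchronous and local SGD (see for instance [9, 14]). The inequality $V\le n^{2/3}G$ is an epoch-averaged form of the *strong growth condition* used by Schmidt and Le Roux [12]. Vaswani, Bach and Schmidt [13] showed that assuming this condition at every point gives SGD a $1/\varepsilon$ non-convex rate, and our last step is the same calculation. Our contribution is the observation that SVRG satisfies the averaged condition for a direct reason, and that the theorem needs nothing more. We are not aware of an earlier proof along these lines.

## 2 Notations and Algorithm

We write $\|\cdot\|$ for the Euclidean norm and assume $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$ for all $i,x,y$. Then $\nabla f$ is also $L$-Lipschitz, so

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2 . \tag{2.1}$$

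---

**Algorithm 1** SVRG

**Input:** starting point $x^\phi$, step length $\eta>0$, epoch lengths $m^1,\dots,m^S\in\{1,\dots,n\}$.

1. Set $x^1_0\leftarrow x^\phi$.
2. For $s=1,\dots,S$:
   - Compute $\nabla f(x_0^s)$.
   - For $k=0,\dots,m^s-1$, draw a fresh uniform index $i\in\{1,\dots,n\}$ and set
   $$\widetilde\nabla^s_k\leftarrow\nabla f_i(x^s_k)-\nabla f_i(x^s_0)+\nabla f(x^s_0),\qquad x^s_{k+1}\leftarrow x^s_k-\eta\widetilde\nabla^s_k .$$
   - Set $x_0^{s+1}\leftarrow x^s_{m^s}$.
3. Return $x=x^s_k$ for a uniformly random pair $(s,k)$ with $1\le s\le S$ and $0\le k<m^s$.

---

The epoch lengths are fixed in advance. All random variables then take finitely many values, so all expectations are finite.

In Sections 3 and 4 we fix one epoch, call its length $t\le n$, and omit the superscript $s$. Let $\nabla_k=\nabla f(x_k)$ be the true gradient and $e_k=\widetilde\nabla_k-\nabla_k$ the error. Define

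$$G\stackrel{\rm def}{=}\sum_{k<t}\mathbb E\|\nabla_k\|^2,\qquad V\stackrel{\rm def}{=}\sum_{k<t}\mathbb E\|e_k\|^2 ,$$

where $\mathbb E$ is over the entire run. Given all indices drawn before step $k$, the error $e_k$ has mean zero, while $\nabla_k$ and $e_0,\dots,e_{k-1}$ are determined. Therefore

$$\mathbb E\langle e_k,\nabla_k\rangle=0\qquad\text{and}\qquad\mathbb E\langle e_k,e_j\rangle=0\quad\text{for } j<k. \tag{2.2}$$

## 3 Two Elementary Lemmas

The first lemma is the usual descent inequality for SGD, summed over the epoch.

**Lemma 3.1** (descent). $\displaystyle\ \mathbb E[f(x_0)-f(x_t)]\ge\eta G-\frac{\eta^2L}{2}(G+V)$.

*Proof.* Apply (2.1) to the step $x_{k+1}-x_k=-\eta(\nabla_k+e_k)$ and take expectations. By (2.2),

$$\mathbb E[f(x_k)-f(x_{k+1})]\ge\eta\,\mathbb E\|\nabla_k\|^2-\frac{\eta^2L}{2}\big(\mathbb E\|\nabla_k\|^2+\mathbb E\|e_k\|^2\big).$$

Now sum over $k<t$. □

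The second lemma bounds the distance to the snapshot by the same two quantities.

**Lemma 3.2** (displacement). *For every $k<t$, we have* $\ \mathbb E\|x_k-x_0\|^2\le2\eta^2(tG+V)$.

*Proof.* Since $x_0-x_k=\eta\sum_{j<k}\nabla_j+\eta\sum_{j<k}e_j$,

$$\mathbb E\|x_k-x_0\|^2\le2\eta^2\,\mathbb E\Big\|\sum_{j<k}\nabla_j\Big\|^2+2\eta^2\,\mathbb E\Big\|\sum_{j<k}e_j\Big\|^2 .$$

The first expectation on the right is at most $tG$ by Cauchy–Schwarz. The second equals $\sum_{j<k}\mathbb E\|e_j\|^2\le V$, because its cross terms vanish by (2.2). □

## 4 Upper Bounding the Variance

**High-Level Ideas.** Distance from the snapshot creates variance, and variance creates distance. This feedback is weak because $V$ carries no factor $t$ in Lemma 3.2. For small steps we can absorb it and obtain $V=O(\eta^2L^2n^2)\,G$. Lemma 3.1 gives progress as long as $\eta LV$ is a small multiple of $G$. So we need $\eta^3L^3n^2$ to be a small constant, which explains the exponent $2/3$.

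**Technical Details.**

**Lemma 4.1** (variance). *If $\eta\le\frac1{2n^{2/3}L}$, then $V\le n^{2/3}G$.*

*Proof.* Given the earlier indices, $e_k$ is the random vector $\nabla f_i(x_k)-\nabla f_i(x_0)$ minus its mean. Centering does not increase a second moment, so smoothness and Lemma 3.2 give

$$\mathbb E\|e_k\|^2\le L^2\,\mathbb E\|x_k-x_0\|^2\le2\eta^2L^2(tG+V). \tag{4.1}$$

Sum over $k<t$, and use $t\le n$ and $2\eta^2L^2n\le\frac{1}{2n^{1/3}}$:

$$V\le\frac{nG+V}{2n^{1/3}}\le\frac{n^{2/3}G}{2}+\frac V2 .$$

Subtracting $V/2$ proves the claim. □

## 5 Final Theorem

**Theorem 5.1.** *Let $\eta\le\frac1{2n^{2/3}L}$, and let $T=m^1+\dots+m^S$ be the number of iterations. The output of Algorithm 1 satisfies*

$$\mathbb E\|\nabla f(x)\|^2\le\frac{2\Delta}{\eta T}. \tag{5.1}$$

*In particular, for $m^1=\dots=m^S=n$ and $\eta=\frac1{2n^{2/3}L}$, the right-hand side is $\frac{4L\Delta}{Sn^{1/3}}$.*

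*Proof.* In each epoch, Lemma 4.1 gives $\eta L(G+V)\le2\eta Ln^{2/3}G\le G$. Lemma 3.1 then gives $\mathbb E[f(x_0)-f(x_t)]\ge\eta G/2$. Each epoch starts where the previous one ends, so summing over epochs yields

$$\Delta\ge\frac\eta2\sum_{s=1}^S\sum_{k<m^s}\mathbb E\|\nabla f(x^s_k)\|^2=\frac{\eta T}{2}\,\mathbb E\|\nabla f(x)\|^2 . \qquad\square$$

With $\eta=\frac1{2n^{2/3}L}$, we thus reach $\mathbb E\|\nabla f(x)\|^2\le\varepsilon$ after

$$T=\Big\lceil\frac{4n^{2/3}L\Delta}{\varepsilon}\Big\rceil$$

iterations. If every epoch but the last has length $n$, this costs $n\lceil T/n\rceil+2T\le n+3T$ component gradients. By Markov's inequality, $\|\nabla f(x)\|^2\le3\varepsilon$ with probability at least $2/3$.

It remains to match the exact formulation of Allen-Zhu and Hazan. Their Algorithm 2 runs $n$ steps in each epoch. It then draws $m^s$ from a fixed distribution on $\{n-m_0+1,\dots,n\}$, independently of the sampled indices, and discards the iterates after $x^s_{m^s}$. Discarded iterates affect neither later epochs nor the output. Its output therefore has the same law as that of our Algorithm 1 with the lengths drawn beforehand. They take $m_0=\Theta(n^{2/3})$ with $m_0^3\ge54n^2$, and $\eta=\frac1{m_0L}$, so their step length meets our condition.

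**Corollary 5.2** (Theorem A.9 of [1]). *Fix constants $C\ge1$ and $0<c\le\frac12$. Let $\frac{c}{n^{2/3}L}\le\eta\le\frac1{2n^{2/3}L}$, and let $m_0$ be an integer with $1\le m_0\le\min\{n,Cn^{2/3}\}$. Draw the epoch lengths from any distribution on $\{n-m_0+1,\dots,n\}$, independently of the indices. Then*

$$\mathbb E\|\nabla f(x)\|^2\le O\Big(\frac{L\Delta}{Sn^{1/3}}\Big).$$

*Hence $Sn=O(n^{2/3}L\Delta/\varepsilon)$ iterations, rounded up to a whole epoch, give $\mathbb E\|\nabla f(x)\|^2\le\varepsilon$.*

*Proof.* If $n\ge8C^3$, then $m_0\le n/2$ and so $m^s\ge n/2$. Otherwise $m^s\ge1>n/(8C^3)$. In both cases $T\ge Sn/(8C^3)$. Apply (5.1) conditionally on the lengths, and then average over them. □

# Appendix

## A Proof of the Extensions

Apart from (2.1), we used only that the estimator is conditionally unbiased and that its conditional variance is at most $\ell^2\|x_k-x_0\|^2$, with $\ell=L$. Keeping $\ell$ and $L$ separate gives a fixed-epoch analogue of the loopless bound in [10].

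**Theorem A.1.** *Suppose that $f$ satisfies (2.1), the estimator has these two properties for some $\ell>0$, and every epoch has length at most $m$. Then (5.1) holds whenever*

$$\frac1\eta\ge2\max\big\{L,\ \ell\sqrt m,\ (L\ell^2m^2)^{1/3}\big\}.$$

*Proof.* Lemmas 3.1 and 3.2 are unchanged. Summing (4.1) with $\ell$ in place of $L$ gives $V\le2\eta^2\ell^2m(mG+V)$. Since $2\eta^2\ell^2m\le\frac12$, we get $V\le4\eta^2\ell^2m^2G$. Thus

$$\eta L(G+V)\le(\eta L+4\eta^3L\ell^2m^2)\,G\le G,$$

and we conclude as in Theorem 5.1. □

For mini-batches, average the estimator over $b$ independent indices, so that $\ell^2=L^2/b$, and take $m=\lceil n/b\rceil$. Theorem A.1 allows $1/\eta=O\big(L(1+n^{2/3}/b)\big)$. Running $T=\lceil2\Delta/(\eta\varepsilon)\rceil$ iterations costs at most $n+3bT=O\big(n+(b+n^{2/3})L\Delta/\varepsilon\big)$ component gradients.

For unequal constants $L_i>0$ with average $\bar L$, draw $i$ with probability $L_i/(n\bar L)$ and multiply $\nabla f_i(x_k)-\nabla f_i(x_0)$ by $\bar L/L_i$. The scaled difference has mean $\nabla f(x_k)-\nabla f(x_0)$ and norm at most $\bar L\|x_k-x_0\|$. Since $f$ is $\bar L$-smooth, Theorem A.1 applies with $L=\ell=\bar L$ and $m=n$.

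## References

[1] Z. Allen-Zhu and E. Hazan. Variance reduction for faster non-convex optimization. *ICML*, 2016. arXiv:1603.05643.

[2] C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

[3] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.

[4] S. Horváth and P. Richtárik. Nonconvex variance reduced optimization with arbitrary sampling. *ICML*, 2019. arXiv:1809.04146.

[5] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

[6] L. Lei, C. Ju, J. Chen, and M. I. Jordan. Non-convex finite-sum optimization via SCSG methods. *NeurIPS*, 2017. arXiv:1706.09156.

[7] Z. Li, H. Bao, X. Zhang, and P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

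[8] Z. Li and J. Li. A simple proximal stochastic gradient method for nonsmooth nonconvex optimization. *NeurIPS*, 2018. arXiv:1802.04477.

[9] X. Lian, Y. Huang, Y. Li, and J. Liu. Asynchronous parallel stochastic gradient for nonconvex optimization. *NeurIPS*, 2015.

[10] X. Qian, Z. Qu, and P. Richtárik. L-SVRG and L-Katyusha with arbitrary sampling. *Journal of Machine Learning Research*, 22(112), 2021. arXiv:1906.01481.

[11] S. J. Reddi, A. Hefny, S. Sra, B. Póczos, and A. Smola. Stochastic variance reduction for nonconvex optimization. *ICML*, 2016. arXiv:1603.06160.

[12] M. Schmidt and N. Le Roux. Fast convergence of stochastic gradient descent under a strong growth condition. arXiv:1308.6370, 2013.

[13] S. Vaswani, F. Bach, and M. Schmidt. Fast and faster convergence of SGD for over-parameterized models (and an accelerated perceptron). *AISTATS*, 2019. arXiv:1810.07288.

[14] J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. *NeurIPS*, 2020.
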